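# The Critical Rank for Generic Solvability of Coercive Variational-Hemivariational Inequalities in $\ell^p$, $L^p$ and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coercive variational-hemivariational inequalities with an arbitrary convex lower semicontinuous term. The remaining terms are norm upper semicontinuous, have compact convex values in a $k$-dimensional subspace of the dual, and are bounded on bounded sets. We determine when all such inequalities are solvable for a residual set of loads. In $\ell^p$, $1<p<\infty$, this holds if and only if $k<2/(p-1)$. In $L^p(0,1)$, $1<p<\infty$, it holds if and only if $k=1$ and $p<3$. In an infinite-dimensional Hilbert space it holds if and only if $k=1$.

## 1. Introduction

Let $X$ be a real reflexive Banach space, $K\subset X$ a closed convex set, and $\phi:X\to\mathbb R\cup\{+\infty\}$ a convex lower semicontinuous function with $K_\phi:=K\cap\operatorname{dom}\phi\ne\emptyset$. Fix a subspace $E\subset X^*$ of finite dimension $k\ge1$, called the *rank*. Let $F:K\rightrightarrows E$ be norm upper semicontinuous and bounded on bounded sets, with nonempty compact convex values. Let $T:X\to L^r(\Omega;\mathbb R^d)$ be a bounded linear operator whose adjoint has range in $E$, and let $j$ be a superpotential as in Section 2. For a load $b\in X^*$, consider the problem

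$(P_b)$ find $u\in K_\phi$ and $u^*\in F(u)$ such that
$$\langle u^*-b,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(x,Tu;Tv-Tu)\,dx\ge0,\qquad\forall v\in K. \tag{1}$$

*Case 1.* If $X=\mathbb R^n$ and $E=X^*$, this is the problem of [1], which extends that of Zhang and He [2]. There coercivity alone gives a solution.

*Case 2.* If $T=0$, $\phi=\frac12\|\cdot\|^2$, and $X$ is smooth and strictly convex with the Kadec–Klee property, this is the variational inequality for a compact field recalled in [1, Lemma 6].

*Case 3.* If $K=X$, $T=0$, $F$ is single-valued and $\phi$ is differentiable, it is the equation $\nabla\phi(u)+F(u)=b$.

Write $J(w)=\int_\Omega j(x,w)\,dx$ and $\Gamma_b(u,v)=\sup_{u^*\in F(u)}\langle u^*-b,v-u\rangle+\phi(v)-\phi(u)$. We use two coercivity conditions of Tang and Huang [3], labelled as in [1].

**(C3)** For each $u\in K_\phi$ of sufficiently large norm there is $v\in K_\phi$ with $\|v\|<\|u\|$ and $\Gamma_b(u,v)+J^\circ(Tu;Tv-Tu)\le0$.

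**(C4)** The same holds with the inequality $\Gamma_b(u,v)+\int_\Omega j^\circ(x,Tu;Tv-Tu)\,dx<0$.

These conditions give existence in reflexive spaces under a generalized monotonicity assumption [3], and in $\mathbb R^n$ under upper semicontinuity [1]. It is natural to ask how many nonmonotone directions they can absorb in infinite dimensions.

For compact perturbations that are only norm continuous, degree theory gives exact solutions under a condition of type $(S)_+$, as in Case 2. Without one, it places the load only in the closure of the range (see [4, 5]). Some loads can indeed be missed, even in rank one (Remark 14). This leads to the following notion.

**Definition 1.** The space $X$ has property $(G_k)$ if, for all data as above of rank $k$, there is a residual set of loads $b$ for which (C3) implies that $(P_b)$ has a solution.

**Theorem 2.** *Let $1<p<\infty$ and $k\ge1$.*

1. *$\ell^p$ has $(G_k)$ if and only if $k<2/(p-1)$.*
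2. *$L^p(0,1)$ has $(G_k)$ if and only if $k=1$ and $p<3$.*
3. *An infinite-dimensional Hilbert space has $(G_k)$ if and only if $k=1$.*

*Each failure occurs in Case 3, with $\phi$ of class $C^1$, $F$ bounded and continuous, and (C4) valid for every load. In these examples the solvable loads are meager in some ball.*

The positive part extends Asplund's generic differentiability theorem [6] from points to whole affine subspaces, using the Borwein–Preiss principle [7]. The examples start from the idea of Preiss and Zajíček [8] of destroying Fréchet differentiability by a supremum of pieces with separated slopes. Dimension thresholds governed by asymptotic smoothness also occur in the differentiability theory of Lindenstrauss, Preiss and Tišer [9]. We know of no published threshold of this kind for solvability. Most of the work concerns the endpoint $k=2/(p-1)$, which includes rank two in Hilbert space.

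## 2. Preliminaries

The set $\Omega$ is a bounded open subset of a Euclidean space, and $1<r<\infty$. We assume that $j(\cdot,w)$ is measurable and $j(\cdot,0)$ is integrable. We also assume that either $j(x,\cdot)$ is Lipschitz with constant $l(x)$, where $l\in L^{r'}$, or it is locally Lipschitz with $|\partial j(x,w)|\le C(1+|w|^{r-1})$. The symbols $j^\circ$ and $\partial j$ denote Clarke's derivative and gradient.

**Lemma 3** ([10, Section 2.1 and Theorem 2.7.5]). *The functional $J$ is Lipschitz on bounded sets. The map $\partial J$ has nonempty convex weakly compact values and a norm-weak sequentially closed graph. For $\zeta\in\partial J(w)$,*
$$\langle\zeta,z\rangle\le J^\circ(w;z)\le\int_\Omega j^\circ(x,w;z)\,dx .$$

**Lemma 4** (Borwein–Preiss [7]). *Let $g$ be lower semicontinuous and bounded below on a Banach space, and let $g(b_0)<\infty$, $q\ge1$ and $\rho>0$. Then there are a bounded sequence $(b_i)$ and summable $\mu_i\ge0$ such that $g+\sum\mu_i\|\cdot-b_i\|^q$ attains its minimum within distance $\rho$ of $b_0$.*

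**Lemma 5** (Hardy's inequalities). *For $0\le\beta\le1/4$, the operators*
$$\eta\mapsto\frac1\tau\int_0^\tau\eta,\qquad \eta\mapsto\int_\tau^\infty(\tau'/\tau)^\beta\,\eta(\tau')\frac{d\tau'}{\tau'}$$
*have norm at most $4$ on $L^2(0,\infty)$.*

We say that $X$ satisfies $(H_q)$ if, for some equivalent norm on $X^*$ and some $C$,
$$\limsup\|a+d_n\|^q\le\|a\|^q+C\limsup\|d_n\|^q\qquad\text{whenever }a\in X^*,\ d_n\rightharpoonup0 .$$
This holds for $\ell^p$ with $q=p/(p-1)$ and for Hilbert spaces with $q=2$. It holds for $L^p$ with $q=\min\{2,p/(p-1)\}$, because the dual is then $q$-uniformly smooth [11].

## 3. Coercivity Conditions and Existence for Generic Loads

Give $E$ a Euclidean structure, and let $E_m$ be its closed ball of radius $m$. Define $\Pi:X\to E$ by $(\Pi u,t)=\langle t,u\rangle$ for $t\in E$.

**Proposition 6.** *Let $X$ satisfy $(H_q)$, let $k<2(q-1)$, and let $K$ be bounded. Let $f$ be the conjugate of $\phi+I_K+\frac12|\Pi\cdot|^2$. Then for a residual set of $b\in X^*$, all the sets $\partial f(b+E_m)$, $m\in\mathbb N$, are norm compact.*

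*Proof.* The function $f$ is Lipschitz, and the quadratic term gives
$$f(y+t)\le f(y)+\langle t,u\rangle+\tfrac12|t|^2\qquad(t\in E,\ u\in\partial f(y)). \tag{2}$$
Fix $m$. Let $\alpha(b)$ be the infimum, over $\rho>0$, of the Hausdorff measure of noncompactness of $\partial f(b+E_m+\rho B_{X^*})$. The function $\alpha$ is upper semicontinuous, and $\partial f(b+E_m)$ is closed. So it suffices to show that $\alpha$ vanishes on a dense set.

Put $\bar f(b)=\int_{E_{m+1}}f(b+t)\,dt$. Apply Lemma 4 to $-\bar f$ on closed balls, and use $(H_q)$. This gives a dense set of points $b$ such that, for every bounded weakly null sequence $(d_n)$,
$$\limsup_n\bar f(b+\delta d_n)-\bar f(b)\le O(\delta^q)\qquad(\delta\downarrow0). \tag{3}$$

Suppose that $\alpha(b)>0$ at such a point. Then there are $y_n\to y=b+t_0$, with $t_0\in E_m$, and $u_n\in\partial f(y_n)$, such that $u_n\rightharpoonup u\in\partial f(y)$ and $\|u_n-u\|\ge\varepsilon>0$. Take norming functionals of $u_n-u$, pass to a weakly convergent subsequence, and subtract its limit. This gives $d_n\rightharpoonup0$ with $\liminf\langle d_n,u_n\rangle\ge\varepsilon$.

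By weak lower semicontinuity, the subgradient inequality at $y_n$, and (2),
$$\begin{aligned}\liminf_n f(b+t+\delta d_n)&\ge\max\{f(b+t),\,f(y)+\langle t-t_0,u\rangle+\varepsilon\delta\}\\&\ge f(b+t)+\big(\varepsilon\delta-\tfrac12|t-t_0|^2\big)_+ .\end{aligned}$$
By Fatou's lemma, the left side of (3) is at least $c\,\delta^{1+k/2}$ with $c>0$. This is impossible, since $1+k/2<q$. ∎

**Theorem 7.** *Let $X$ satisfy $(H_q)$ and let $k<2(q-1)$. There is a residual set $\mathcal R\subset X^*$, depending only on $K$, $\phi$ and $E$, such that for every $b\in\mathcal R$ and all $F,T,j$ as above, (C3) implies that $(P_b)$ has a solution. For such $b$, (C4) implies that the solution set is nonempty and bounded.*

*Proof.* Let $K_R=\{u\in K:\|u\|\le R\}$. Let $\mathcal R$ be the intersection of the residual sets of Proposition 6 for those $K_R$, $R\in\mathbb N$, that meet $\operatorname{dom}\phi$. Fix $b\in\mathcal R$, a large $R$, and the corresponding $f$.

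By Lemma 3, the map $\Phi=F+T^*\partial J(T\cdot)$ takes nonempty compact convex values in $E$, has closed graph, and is bounded on $K_R$. Choose $m$ with $\Pi u-\Phi(u)\subset E_m$ on $K_R$. The Kakutani–Fan–Glicksberg theorem applies to
$$(t,u)\mapsto(\Pi u-\Phi(u))\times\partial f(b+t)$$
on the compact convex set $E_m\times\overline{\operatorname{conv}}\,\partial f(b+E_m)$. A fixed point gives $u\in K_R\cap\operatorname{dom}\phi$ and $z\in\Phi(u)$ such that
$$\Lambda(v):=\langle z-b,v-u\rangle+\phi(v)-\phi(u)\ge0\qquad(v\in K_R).$$

There is $v_0\in K$ with $\|v_0\|<R$ and $\Lambda(v_0)\le0$: take $v_0=u$ if $\|u\|<R$, and use (C3) otherwise. Thus $v_0$ minimizes the convex function $\Lambda$ on $K$ locally, hence globally, and $\Lambda\ge0$ on $K$. Lemma 3 now gives (1).

Finally, (C4) implies (C3) and excludes solutions of large norm. ∎

**Remark 8.** The passage from $K_R$ to $K$ is that of [1, Theorem 15]. The new ingredient is Proposition 6, which requires no strict convexity or Kadec property of $\phi$.

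## 4. Sharpness of the Rank Condition

Fix $p$ and $q=p/(p-1)$, and let $k$ be the least integer with $k\ge2(q-1)$. Put $n=2^k$, and choose $\theta\in(0,1/4)$ with
$$(1-\theta)\big(q-\tfrac{k-1}2\big)>1. \tag{4}$$
The hemivariational term is now absent, and $j$ denotes an index. The projection of $\ell^q$ onto the first $j$ coordinates is $P_j$.

We shall build $\phi^*$ from a background function $\ell(x,t)$ on $\ell^q\times\mathbb R^k$ and the pieces $\ell(P_{j-1}x,t)+x_j-|t-t_j|^2$. For generic $x$, the pieces will exceed the background on a dense set of $t$. For every small $x$, however, some points $t$ must stay uncovered, in a way that is stable in $x$. Lemma 10 bounds the measure that is covered, and Lemma 9 transfers the bound to smaller cubes.

Put $x_0=1$ and $y_j=|x_j|^q$. Sequences are identified with step functions on $[0,\infty)$, constant on each $[j,j+1)$. A *weight* is a sequence $c$ with $0<\inf c\le\sup c\le1$. Write
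$$Y^c(s)=\int_s^\infty cy,\qquad Y(s)=\int_s^\infty y,\qquad Y^c_j=Y^c(j),\qquad Y_j=Y(j).$$
Then
$$Y(s)\ge(j+1-s)Y_j\qquad(j\le s\le j+1). \tag{5}$$

In the next two lemmas, all functions are continuous on $\ell^q$ and depend only on $y$. They are $C^2$ in $(y_1,\dots,y_N)\in(0,\infty)^N$ when the later coordinates vanish. Differential inequalities are meant at such points, uniformly in $N$, and their integrated consequences extend to $\ell^q$ by continuity.

Let $\partial_j=\partial/\partial y_j$. For $\xi\in\mathbb R^N$, extended by zero, dots denote derivatives at $\epsilon=0$ along $y_j(1+\epsilon\xi_j)$. Put $|\xi|_y^2=\sum y_j\xi_j^2$. We use three notions.

- $A$ is *regular* if $|A|+|\partial_jA|\le C$, $|\dot A|\le C|\xi|_y$ and $|\ddot A|\le C|\xi|_y^2$.
- $W$ is *$\varepsilon$-small* if $|W|\le\varepsilon$, $|\dot W|\le\varepsilon|\xi|_y$ and $|\partial_jW|\le\varepsilon(1+Y_j^{-\theta})$.
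- $W\succeq m_j$ means that $\partial_jW\ge m_j$ for all $j$, and that $\sum_j(\partial_jW-m_j)y_j\xi_j^2+p\ddot W\ge0$ for all $\xi$.

The last relation is additive. It controls convexity in $x$, because the second derivative of $W$ along $x_j(1+\epsilon\xi_j)$ is
$$q(q-1)\Big(\sum_j\partial_jW\,y_j\xi_j^2+p\ddot W\Big). \tag{6}$$

We also use the following smallness criterion, which follows from (5) and the Cauchy–Schwarz inequality. Suppose that $\sup|W|\to0$ as $h\to0$, and that $\partial_jW=\int_j^{j+1}w$ with $|w|\le CY^{-\theta/2}\mathbf 1_{\{Y\le Ch\}}$. Then $W$ is $\varepsilon$-small for small $h$.

**Lemma 9.** *Let $0<\gamma<1$, and let $a,c^1,\dots,c^n$ be weights with $\gamma a\le c^i\le a$ and $\sum_ic^i\le(1+n\gamma)a$. Let $B\ge1$ be regular and let $\varepsilon,\sigma>0$. There are $\rho\in(0,\sigma)$, $\varepsilon$-small functions $S^i$ and regular functions $G^i\ge1$ such that $\sum_i1/G^i\le1+2n\gamma$ and*
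$$S^i\succeq-\varepsilon+B\cdot\begin{cases}0,&Y_j>\sigma,\\ c^i_j-a_j,&\rho<Y_j\le\sigma,\\ G^ic^i_j-a_j,&Y_j\le\rho.\end{cases}$$

*Proof.* Fix a smooth nonincreasing $\Theta_0$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. We choose $L$ large and then $h$ small. Put
$$\Theta(\tau)=\Theta_0(L^{-1}\log(\tau/h)),\qquad\omega=-\Theta',\qquad\rho=he^{-L}.$$
Then $\tau\omega(\tau)=\chi(\log\tau)$, where $\chi$ is a probability density on an interval of length $L$, with $\chi\le C/L$ and $|\chi'|\le C/L^2$. For $c=c^i$ define
$$W=-\int_0^\infty ay\,\Theta(Y^c),\qquad G(s)=\int_0^say\,\omega(Y^c),\qquad G^i=G(\infty),\qquad S^i=BW.$$

Since $a\ge c$ and $Y^c(0)>h$, we have $\Theta(Y^c(s))\le G(s)\le1/\gamma$. The function $G^i$ is regular, because $\omega$ has compact support in $(0,\infty)$. Differentiation gives
$$\partial_jW=\int_j^{j+1}\big(c_jG(s)-a_j\Theta(Y^c)\big)\,ds\ge(c_j-a_j)\int_j^{j+1}\Theta(Y^c)\,ds.$$
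Thus $\partial_jW\ge c_j-a_j$ always, and $\partial_jW=G^ic_j-a_j$ if $Y_j\le\rho$. If $Y_j>\sigma$, then $\partial_jW\ge-Ch/\sigma$ by (5).

Put $\bar\xi(s)=Y^c(s)^{-1}\int_s^\infty cy\xi$. Lemma 5, in the variable $Y^c$, gives
$$|\ddot W|=\Big|\int ay\big(2\xi\bar\xi\,Y^c\omega(Y^c)+\bar\xi^2(Y^c)^2\omega'(Y^c)\big)\Big|\le\frac C{\gamma L}|\xi|_y^2 .$$
The smallness criterion applies to $W$. Hence the terms that contain derivatives of $B$ become negligible as $h\to0$. This proves the assertions about $S^i$.

Finally, regard $R_i=Y^a/Y^{c^i}\in[1,1/\gamma]$ as a function of $v=\log Y^a$. Uniformly in $x$,
$$G^i=\int\chi(v-\log R_i)R_i\,dv=\int\chi R_i\,dv+o(1)\qquad(L\to\infty).$$
Jensen's inequality gives $\sum_i1/G^i\le\int\chi\sum_iR_i^{-1}\,dv+o(1)\le1+n\gamma+o(1)$. ∎

**Lemma 10.** *There is $C_1=C_1(p)$ with the following property. Let $c$ be a weight, let $A\ge1$ be regular, and let $\varepsilon,\rho>0$. For all sufficiently small $h>0$ and every $h'\in(0,h)$, there are an $\varepsilon$-small $H$, a regular $V$ with values in $[0,1]$, and functions $1\le\kappa_1\le\kappa_2\le\cdots$ such that:*

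*(i) for all sufficiently small $\sigma>0$, we have $\kappa_j-1\ge V$ when $Y_j\le\sigma$, and*
$$H\succeq-\varepsilon+Ac_j\big(\kappa_j-1-\tfrac18\mathbf 1_{\{\sigma<Y_j\le\rho\}}\big);$$

*(ii) if $Y_j\le9h$, then multiplying all $y_i$, $i\ge j$, by one number in $[\frac12,1]$ changes $A\kappa_j$ by a factor of at most $4$;*

*(iii) $\sum|x_j|^{q-1}\le C_1V/A$, where the sum is over the indices with*
$$c_j=1,\qquad h'\le|x_j|\le2h,\qquad A\kappa_jY_j^c\le128|x_j|.$$

*Proof.* Choose smooth functions $g,\psi,\zeta$ on $(0,\infty)$ as follows.

- $g$ is nonincreasing, $g(z)=2-\sqrt z$ for $z\le2$, and $g(z)=0$ for $z\ge4$.
- $0\le\psi(z)\le\sqrt z$, with $\psi(z)=\sqrt z$ for $z\le1$ and $\psi(z)=0$ for $z\ge2$.
- $0\le\zeta\le1$, $\zeta=1$ on $[h',2h]$, $\operatorname{supp}\zeta\subset[h'/2,4h]$, and $|\delta\zeta'(\delta)|+|\delta^2\zeta''(\delta)|\le C$.

Thus $\psi\le2|zg'|$ and $|z\psi'-\psi|\le C|zg'|$. Put
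$$d\mu=cy\,ds,\qquad\tau=(h')^q+Y^c(s),\qquad z=\frac{A\tau}{256|x(s)|}.$$
We evaluate $\zeta$ at $|x(s)|$ and $g,\psi$ at $z$. For a small $\beta=\beta(p)\le\theta/8$, define
$$\kappa(s)=\exp\Big(\beta\int_0^s\zeta\psi\frac{d\mu}\tau\Big),\qquad W=-4\beta\int_0^\infty\kappa\zeta g\,d\mu,$$
and set $H=AW$, $\kappa_j=\kappa(j)$ and $V=1-\kappa(\infty)^{-1/2}$.

The integrands are supported in $D=\{h'/2\le|x|\le4h,\ \tau\le2^{12}h\}$. For small $h$, every coordinate whose interval meets $D$, and every later coordinate, has $Y_j\le\rho$. Since $\tau\ge(h')^q$, the function $V$ is regular. For $s'\ge s$,
$$\kappa(s)\le\kappa(s')\le\kappa(s)\big(\tau(s)/\tau(s')\big)^{2\beta},\qquad\int_s^\infty\kappa\,d\mu\le2\kappa(s)\tau(s). \tag{7}$$

*Step 1: $A$ is held constant.* In this step $C$ depends only on $p$. Put $M(s)=\int_s^\infty\kappa\zeta g\,d\mu\le4\kappa\tau$. Then $\partial_jW=c_j\int_j^{j+1}w$, where
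$$\begin{aligned}w(s)={}&4\beta\int_0^s\kappa\zeta|zg'|\frac{d\mu}\tau-4\beta^2\int_0^sM\zeta(z\psi'-\psi)\frac{d\mu}{\tau^2}\\&-4\beta\kappa\,\partial_y(y\zeta g)-4\beta^2\frac M\tau\,\partial_y(y\zeta\psi),\end{aligned}$$
and $\partial_y$ is taken at fixed $\tau$. In absolute value, the second term is at most $C\beta$ times the first. Since $d\kappa=\beta\kappa\zeta\psi\,d\mu/\tau$, we obtain
$$w\ge\tfrac32(\kappa-1)-C\beta\kappa\mathbf 1_D,\qquad|w|\le C\tau^{-\theta/2}\mathbf 1_{\{\tau\le2^{12}h\}}. \tag{8}$$

For the second derivative, put
$$\bar\xi=\tau^{-1}\int_s^\infty\xi\,d\mu,\qquad\nu=(|\xi|+|\bar\xi|)\mathbf 1_D,\qquad\nu^*=\int_0^s\nu\,\frac{d\mu}\tau .$$
The first two derivatives of $\log y$ are $\xi$ and $-\xi^2$, and those of $\log\tau$ are $\bar\xi$ and $-\bar\xi^2$. Therefore, by (7), Fubini's theorem and Lemma 5,
$$|\ddot W|\le C\beta\int_D\kappa\Big(\nu^2+(\nu^*)^2+\int_0^s\nu^2\frac{d\mu}\tau\Big)d\mu\le C\beta\int\kappa\nu^2\,d\mu .$$

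If $\sigma<(h'/2)^q$, the coordinates with $Y_j\le\sigma$ come after all of $D$. For them $\kappa_j=\kappa(\infty)\ge1+V$, and their contribution to $\bar\xi$ is at most $\sqrt\sigma\,(h')^{-q}|\xi|_y$. Apply Lemma 5 to the other coordinates, using that $\kappa$ is nondecreasing. As $\sigma\to0$,
$$p|\ddot W|\le C\beta\sum_{\sigma<Y_j\le\rho}c_jy_j\xi_j^2\int_j^{j+1}\kappa\;+\;o(1)|\xi|_y^2 .$$
Choose $\beta$ so that the constants $C\beta$ here and in (8) add up to at most $1/8$. Since $\frac32(\kappa-1)-\frac18\kappa\ge\kappa-1-\frac18$, we get (i). Smallness follows from (8).

*Step 2: $A$ varies.* On $D$ we have $\kappa\le\tau^{-2\beta}$, and the first two derivatives of $\log\kappa$ with respect to $\log A$ are $O(|\log\tau|)$. So the additional terms in $\partial_jH$, $\dot H$ and $\ddot H$ are bounded by
$$CI,\qquad CI|\xi|_y,\qquad CI|\xi|_y^2+C|\xi|_y\int_D\kappa(1+|\log\tau|)(\nu+\nu^*)\,d\mu,$$
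respectively, where $I=\int_D\kappa(1+|\log\tau|)^2d\mu$. By the Cauchy–Schwarz inequality and Lemma 5, these are $o(1)$, $o(1)|\xi|_y$ and $o(1)|\xi|_y^2$ as $h\to0$, uniformly in $h'$. This completes the proof of (i) and of smallness.

*Step 3: (ii) and (iii).* In (ii), $A$ changes by $O(Y_j)$. The change of $\log\kappa_j$ caused by $\tau$ is at most $C\beta Y_j^c\int_0^j\tau^{-2}d\mu\le C\beta$, with $C$ absolute. The change caused by $A$ is $O(Y_j|\log Y_j|)$. So (ii) holds for small $\beta$ and $h$.

For an index in (iii), we have $\tau\le2Y_j^c$ and $z\le1/\kappa_j$ on $[j,j+1)$. Hence $\psi/\tau\ge A\sqrt{\kappa_j}/(256|x_j|)$ there, and
$$\log(\kappa_{j+1}/\kappa_j)\ge\beta A\sqrt{\kappa_j}\,|x_j|^{q-1}/256 .$$
The right side is at most $1$, because $|x_j|^q\le Y_j^c$. Thus
$$\kappa_j^{-1/2}-\kappa_{j+1}^{-1/2}\ge\beta A|x_j|^{q-1}/1024,$$
and summation gives (iii). ∎

We now construct the background. Start with a closed cube in the unit ball of $\mathbb R^k$. To obtain generation $m\ge1$, divide each cube $P$ of generation $m-1$ into $n$ equal cubes, and shrink each of them about its centre by the factor $1-2^{-m-1}$. The results $Q$ are the *children* of $P$. The limit set $\mathcal C$ is compact and nowhere dense, and has positive measure. Fix a sequence $(t_j)_{j\ge1}$ outside $\mathcal C$ and dense in $\mathbb R^k$.

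Give the first cube the weight $1$. For a child $Q$ of $P$ in generation $m$, put $\gamma_m=2^{-m}/n$ and
$$c^Q_j=c^P_j\ \text{ if }t_j\in Q,\qquad c_j^Q=\gamma_mc^P_j\ \text{ otherwise, including }j=0 .$$
Let $\chi_Q$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Q$ and supported inside the unshrunk cube. Fix a large $\lambda=\lambda(p)$, specified in Proposition 12. Fix $\varepsilon_m>0$ with $\sum\varepsilon_m\le\frac12$ and $\sum_m\varepsilon_m\max_Q\|\chi_Q\|_{C^2}$ sufficiently small, the maximum being over generation $m$.

For the first cube, put $A=B=\lambda$ and $h_0=\rho_0=\sigma_0=1$. At stage $m\ge1$, with $Q$ in generation $m$ and $P$ its parent, do the following.

1. Choose $h_m$ small enough for Lemma 10 with the data $c^Q$, $A_P$, $\min\{\varepsilon_m,h_{m-1}/4\}$ and $\rho_{m-1}$, for every $Q$. Require also $h_m\le h_{m-1}/2$, $9h_m\le\rho_{m-1}$ and $2\sqrt{h_m}<\operatorname{dist}(\mathcal C\cap Q,\partial Q)$.
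2. If $m\ge2$, complete the preceding application of Lemma 10 by taking $h'=h_m$. This gives $H_P$, $V_P$, $\kappa^P_j$ and $\sigma_{m-1}\le\rho_{m-1}$. Put $B_P=A_P+A_{P^-}V_P$, where $P^-$ is the parent of $P$.
3. Apply Lemma 9 to $c^P$ and the weights of its children, with $B_P$, $\min\{\varepsilon_m,h_m/4\}$ and $\sigma_{m-1}$. This gives $S_Q$, $G_Q$ and a common $\rho_m$. Put $A_Q=B_P\,\vartheta(G_Q)$, where $\vartheta$ is smooth and $\min\{v,4n\}\le\vartheta(v)\le\min\{v,5n\}$.

All the functions $A_Q$ and $B_Q$ are regular, and
$$A_P\le B_P\le2A_P,\qquad B_P\le A_Q\le10nA_P. \tag{9}$$
Summing over all generations $m\ge1$, define
$$\ell(x,t)=(\lambda+2)\|x\|^q+\sum_Q\chi_Q(t)\,(S_Q+H_Q)(x),$$
$$D_j(x,t)=\ell(x,t)-\ell(P_{j-1}x,t)+|t-t_j|^2.$$

**Proposition 11.** *The function $\ell+\frac12|t|^2$ is convex, $\ell$ is nondecreasing in each $|x_j|$, and $\|D_t^2\ell\|\le\frac14$. Moreover:*

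*(i) on $\{\|x\|<r\}$, the Lipschitz constant of $\ell$ in each $x_j$ tends to $0$ with $r$, uniformly in $j$ and $t$;*

*(ii) if $x$ is finitely supported, and $z$ is supported after $x$ with $\|z\|\le1$, then $\ell(x+z,t)-\ell(x,t)\le C\|z\|^{q(1-\theta)}$;*

*(iii) for a child $Q$ of $P$ in generation $m$, the set*
$$\{t\in Q\cap\mathcal C:\ D_j(x,t)<2x_j\text{ for some }j\text{ with }h_{m+1}\le x_j\le2h_m\}$$
*has measure at most $C_2V_Q/A_P$, where $C_2=C_2(p)$.*

*Proof.* Index the data along a nested sequence of cubes by their generation, and put $\ell_m=(\lambda+2)\|x\|^q+\sum_{l=1}^m(S_l+H_l)$. We claim that
$$\ell_m\succeq2-2\sum_{l=1}^m\varepsilon_l+c_j^m\cdot\begin{cases}B_m,&Y_j\le\sigma_m,\\A_m/2,&\sigma_m<Y_j\le\rho_m,\\0,&Y_j>\rho_m.\end{cases} \tag{10}$$
This is clear for $m=0$. Assume it for $m-1$, and add $S_m$. The constant drops by $\varepsilon_m$. The last term becomes at least $A_mc_j^m$ for $Y_j\le\rho_m$, and at least $A_{m-1}c_j^m/2$ for $\rho_m<Y_j\le\rho_{m-1}$. Adding $H_m$ and using Lemma 10(i) and (9) gives (10).

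Adding $H_{m+1}$ costs at most $\varepsilon_{m+1}+\frac18A_mc_j^m\mathbf 1_{\{Y_j\le\rho_m\}}$. So the same calculation shows that
$$\partial_j(\ell_m+H_{m+1})\ge1+\tfrac14A_{m-1}\kappa^m_jc_j^m\mathbf 1_{\{Y_j\le\rho_{m-1}\}}. \tag{11}$$

For fixed $t$, each partial sum of $\ell$ is a convex combination of functions $\ell_m\succeq1$. By (6) and smallness, its second derivative along $(x_j(1+\epsilon\xi_j),t+\epsilon v)$ is at least
$$q(q-1)|\xi|_y^2-\varepsilon'(|\xi|_y|v|+|v|^2)\ge-|v|^2,$$
where $\varepsilon'$ is small by the choice of the $\varepsilon_m$. This proves convexity on each positive orthant. Monotonicity in the $|x_j|$ and continuity extend it to the whole space.

Smallness also gives the bound on $D_t^2\ell$, and the bound $C(1+Y_j^{-\theta})$ for $\partial_j$ of the partial sums. Since $Y_j\ge y_j$ and $q(1-\theta)>1$, we get (i). Since $\sum_{i\ge j}y_iY_i^{-\theta}\le CY_j^{1-\theta}$, we get (ii).

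Let $t$ and $j$ be as in (iii). Then $|t-t_j|<\sqrt{2x_j}\le2\sqrt{h_m}$, so $t_j\in Q$ and $c_j^Q=1$. Along the cubes containing $t$ we have $|\ell-\ell_m-H_{m+1}|\le h_{m+1}$. Hence
$$\Delta:=(\ell_m+H_{m+1})(x)-(\ell_m+H_{m+1})(P_{j-1}x)\le4x_j .$$
Integrate (11) while multiplying the $y_i$, $i\ge j$, by a factor running from $0$ to $1$. This first gives $Y_j\le\Delta\le8h_m$. Then Lemma 10(ii) gives $\Delta\ge A_P\kappa_j^QY_j^{c^Q}/32$.

Thus $j$ occurs in the sum of Lemma 10(iii). The ball of radius $\sqrt{2x_j}$ has measure $Cx_j^{k/2}\le Cx_j^{q-1}$, and (iii) follows. ∎

Put
$$\mathcal N=\{(x,t):\ \|x\|<h_1,\ t\in\mathcal C,\ 3x_j\le2D_j(x,t)\text{ for all }j\ge1\}.$$

**Proposition 12.** *For $\|x\|<h_1$ there are convex $1$-Lipschitz functions $\Psi_x$ on $\mathbb R^k$ such that $\Psi_x(w)$ is jointly continuous for $|w|\le1$. Whenever $|w|<1$ and $\nabla\Psi_x(w)$ exists, $(x,\nabla\Psi_x(w))\in\mathcal N$.*

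*Proof.* Write $[v]=\min\{1,v_+\}$. For $t\in\mathcal C$ we have $D_j>0$, and we put
$$e_m(x,t)=1-\sup_{j\ge1}\,[x_j/h_{m+1}-1]\,[6x_j/D_j(x,t)-3].$$
The supremum is locally finite, so $e_m$ is continuous. It is nonincreasing in $m$, and $e_0=1$. For $Q$ in generation $m$, let $d_Q(x)$ be the mean of $e_m$ over $Q\cap\mathcal C$, and put
$$Z_Q(x)=\lambda^{-1}n^{-m}B_Q\,d_Q^2\prod_{l=1}^m(1+2^{-l})^2 .$$
This function is continuous, and it equals $1$ for the first cube. We claim:
$$\text{if }Z_P(x)\ge\tfrac12,\text{ then }Z_Q(x)\ge Z_P(x)\text{ for some child }Q. \tag{12}$$

Let $r_Qd_P$ be the mean of $e_{m-1}$ over $Q\cap\mathcal C$, so that the $r_Q$ have average $1$. We have $\max\{v,\frac14\}^{1/2}\le(1+v)/2$ for $v\ge0$. By Lemma 9, the numbers $\max\{n/G_Q,\frac14\}^{1/2}$ therefore have average at most $1+2^{-m}$. So some child satisfies
$$n^{-1}\vartheta(G_Q)\,r_Q^2\ge(1+2^{-m})^{-2},\qquad r_Q\ge\tfrac13 .$$

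The hypothesis in (12) gives $n^{1-m}B_Pd_P\ge\lambda/16$. On $Q\cap\mathcal C$, the functions $e_m$ and $e_{m-1}$ differ only on the set in Proposition 11(iii). Using (9), we obtain
$$d_Q\ge r_Qd_P(1-C_3V_Q/\lambda),\qquad B_Q\ge A_Q\big(1+V_Q/(10n)\big),$$
with $C_3=C_3(p)$. We fix $\lambda>C_3+1$ so large that $(1+v/(10n))(1-C_3v/\lambda)^2\ge1$ for $0\le v\le1$. This proves (12).

Let $Q_l(t)$ be the cube of generation $l$ that contains $t\in\mathcal C$. Put
$$\pi_m(x,t)=\max_{0\le l\le m}(1-Z_{Q_l(t)}(x)),\qquad\pi=\sup_m\pi_m,\qquad\Psi_x(w)=\max_{t\in\mathcal C}\big(w\cdot t-8\pi(x,t)\big).$$
Define $\Psi^m_x$ in the same way from $\pi_m$. By (12), $\pi(x,\cdot)$ has a zero. So for $|w|\le1$, each maximizer $t$ for $\Psi_x^m(w)$ has $\pi_m(x,t)\le\frac14$. By (12) again, some $t'\in Q_m(t)\cap\mathcal C$ has $\pi(x,t')=\pi_m(x,t)$. Hence $0\le\Psi_x^m(w)-\Psi_x(w)\le2^{1-m}$, which proves joint continuity.

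Suppose that $\nabla\Psi_x(w)$ exists and $|w|<1$. The gradient is a maximizer $t$, so $\pi(x,t)\le\frac14$ and all $d_{Q_m(t)}$ are positive. If $3x_j>2D_j(x,t)$ for some $j$, then $e_m$ would vanish on $Q_m(t)\cap\mathcal C$ for large $m$. Therefore $(x,t)\in\mathcal N$. ∎

**Theorem 13.** *On $X=\ell^p\times\mathbb R^k$ there are a convex $C^1$ function $\phi$, with $\phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, and a bounded continuous map $F:X\to\{0\}\times\mathbb R^k$, such that the range of $\nabla\phi+F$ is meager in a neighborhood of $0$.*

*Proof.* On $X^*=\ell^q\times\mathbb R^k$ put
$$M(x,t)=\max\Big\{0,\sup_{j\ge1}(x_j-D_j(x,t))\Big\},\qquad f=\|x\|^q+2|t|^2+\ell+M,\qquad\phi=f^*.$$
By Proposition 11, $\ell+M+\frac32|t|^2$ is a supremum of convex functions. Thus $f$ is superlinear, and it is bounded and uniformly convex on bounded sets. Consequently $\phi$ is superlinear and of class $C^1$, and $\nabla\phi(u)=(x,t)$ exactly when $u\in\partial f(x,t)$.

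Call $j$ *active* at $(x,t)$ if $x_j-D_j=M$. In that case $|t-t_j|^2\le x_j$ and $(x,t)\notin\mathcal N$.

*Step 1.* A residual set of $x\in\ell^q$ has the following properties.

(a) No index is active at a zero of $M(x,\cdot)$.

(b) The zero set of $M(x,\cdot)$ is nowhere dense.

(c) At most $k+1$ indices are active at any $t$.

For a fixed index $i$, the set where (a) fails is closed. Take a finitely supported $x$. The function $\eta_i=x_i-D_i(x,\cdot)$ has Hessian at most $-\frac32I$. So $S=\{0\le\eta_i\le\delta\}$ lies within $2\sqrt\delta$ of the boundary of the compact convex set $\{\eta_i\ge0\}$.

Cover $S$ by $O(\delta^{-(k-1)/2})$ balls of radius $\sqrt\delta/2$, centred at points $t_j$ whose indices lie beyond $i$ and beyond the support of $x$. Let $z$ equal $\delta$ at these indices and $0$ elsewhere. Then $\|z\|^q=O(\delta^{q-(k-1)/2})\to0$ as $\delta\to0$. By (4) and Proposition 11(ii),
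$$0\le\ell(x+z,t)-\ell(x,t)=o(\delta)$$
uniformly in $t$. Hence $M(x+z,\cdot)>0$ on $S$, while all zeros of $x_i-D_i(x+z,\cdot)$ lie in $S$. So (a) holds at $x+z$ for the index $i$, and the exceptional set is nowhere dense.

The same argument, with $S$ a single rational point, proves (b).

For (c), the set of $x$ for which given indices $j_0<\dots<j_{k+1}$ are active at a common $t$ is closed. Fix all coordinates except $x_{j_1},\dots,x_{j_{k+1}}$. The equalities between the corresponding pieces determine these $k+1$ coordinates successively as locally Lipschitz functions of $t\in\mathbb R^k$. They therefore lie in a null set, and the exceptional set is nowhere dense.

*Step 2.* Put $\eta=1/(4(k+1))$. Choose $r_0<h_1$ such that, on $\|x\|<r_0$, the Lipschitz constants of $\ell$ and of $\|x\|^q$ in each $x_j$ add up to at most $\eta$. Let $s(u)$ be the supremum norm of the $\ell^p$-component $(u_j)$ of $u$. Suppose that $\nabla\phi(u)=(x,t)$ with $\|x\|<r_0$.

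If $j$ is inactive, then $f$ is locally $\eta$-Lipschitz in $x_j$, so $|u_j|\le\eta$. Hence
$$s(u)>\eta\ \Longrightarrow\ (x,t)\notin\mathcal N. \tag{13}$$
If $M(x,t)>0$, then $f$ is locally the maximum of its finitely many active pieces, and $u$ is a convex combination of their subgradients. When (a) and (c) hold, it follows that
$$s(u)\le\eta\ \text{ if }M=0,\qquad s(u)\ge\tfrac1{k+1}-\eta=3\eta\ \text{ if }M>0. \tag{14}$$

For $\|x\|<r_0$ and $(x,t)\notin\mathcal N$, put $\epsilon=\min\{1,\operatorname{dist}((x,t),\mathcal N)\}>0$ and
$$w(x,t)=\operatorname*{argmin}_{|w|\le1}\big(\Psi_x(w)-w\cdot t+\tfrac\epsilon2|w|^2\big).$$
This map is continuous. By optimality, $t-t'=(\epsilon+\mu)w$ for some $t'\in\partial\Psi_x(w)$ and $\mu\ge0$, with $\mu=0$ if $|w|<1$. There are two consequences.

- If $|t|\ge3$, then $w=(t-t')/|t-t'|$, so $w\cdot t\ge|t|/2$.
- If $|w|<1$, then $|t-t'|<\epsilon$, so $(x,t')\notin\mathcal N$. By Proposition 12, $\Psi_x$ is not differentiable at $w$.

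Choose continuous cutoffs with values in $[0,1]$ such that

- $\chi_1(x)=1$ for $\|x\|\le r_0/3$, and $\chi_1(x)=0$ for $\|x\|\ge r_0/2$;
- $\chi_2(t)=1$ for $|t|\le3$, and $\chi_2(t)=0$ for $|t|\ge4$;
- $\chi_3(s)=0$ for $s\le2\eta$, and $\chi_3(s)=1$ for $s\ge3\eta$.

With $(x,t)=\nabla\phi(u)$, define
$$F(u)=\big(0,\ \chi_1(x)\chi_2(t)\chi_3(s(u))\,(w(x,t)-t)\big),$$
where $F(u)=0$ if a cutoff vanishes. By (13), $F$ is well defined, bounded and continuous.

*Step 3.* Suppose that $\nabla\phi(u)+F(u)=(x,b_2)$, where $\|x\|<r_0/3$, $x$ satisfies (a)–(c), and $|b_2|<\frac12$. We use (14).

If $M(x,t)=0$, then $F(u)=0$, and $b_2=t$ lies in the nowhere dense set of (b). Otherwise $b_2=(1-\chi_2)t+\chi_2w$. Then $|t|\ge3$ would give $|b_2|\ge\frac12$. So $b_2=w$, which is a point of nondifferentiability of $\Psi_x$.

For each such $x$, the possible values of $b_2$ thus form a meager set. The range of $\nabla\phi+F$ is analytic, so it has the Baire property. The Kuratowski–Ulam theorem [12, Theorem 8.41] completes the proof. ∎

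*Proof of Theorem 2.* The positive assertions follow from Theorem 7 and the values of $q$ in Section 2.

The example of Theorem 13 satisfies (C4), with $v=0$, for every load and every equivalent norm. Since $\ell^p\times\mathbb R^k$ is isomorphic to $\ell^p$, and $E$ may be enlarged, the first assertion follows.

The space $L^p(0,1)$ contains complemented copies of $\ell^p$ and $\ell^2$, and an infinite-dimensional Hilbert space contains a complemented copy of $\ell^2$. Extend the example by adding the squared norm of the complementary component to $\phi$. A load is then solvable only if its restriction to the copy is solvable, so the solvable loads are again meager in a ball. The copy of $\ell^2$ covers $k\ge2$, and the copy of $\ell^p$ covers $k=1$ when $p\ge3$. ∎

**Remark 14.** In $\ell^p$, the residual set in Theorem 7 cannot be replaced by all of $X^*$, even for $k=1$. On $\ell^q\times\mathbb R$, take
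$$f=\|x\|^q+2t^2+\max\Big\{0,\ \sup_{j\ge1}\big(x_j-(t+2^{-j})(t+2^{2-j})\big)\Big\},$$
and put $\phi=f^*$ and $F(u)=(0,(1-2s(u))_+)$. A zero of $\nabla\phi+F$ would have $x=0$ and $t=-(1-2s(u))_+\in[-1,0]$. If $t=0$, no piece is active, so $s(u)=0$. If $t<0$, the supremum is positive and at most two pieces are active, so $s(u)\ge\frac12$. Both cases contradict the equation for $t$.
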